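# EXACT CONDITIONS FOR UNIQUENESS AND SMOOTHNESS OF THE REGULARIZATION PATH FOR MPECS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary points of Scholtes' regularization Reg(t) of a mathematical program with equilibrium constraints (MPEC) are studied near a strongly stationary point $x^*$. Ralph and Wright showed that they form a unique, piecewise smooth path under linear independence and a strong second-order condition. Here linear independence is replaced by an error bound for the constraints other than complementarity, and the second-order condition by two weaker ones. For small $t$ there is then exactly one stationary point near $x^*$ with objective value at most $f(x^*)+t$, and it lies within $O(t)$ of $x^*$. The restriction on the objective value is unnecessary for analytic data, or under a stronger error bound that holds for all affine constraints. The path is piecewise smooth if the data are analytic, or if a Mangasarian-Fromovitz condition and a rank condition hold. Under that Mangasarian-Fromovitz condition, the second-order and rank conditions are necessary and sufficient for the respective conclusions to hold for all $C^2$ problems with the same values and first two derivatives at $x^*$.

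**Key words.** Complementarity Constraints, Regularization, Second-Order Conditions, Error Bounds

## 1. Introduction

The subject of this paper is the problem

$$\min_x f(x)\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0, \tag{1.1}$$

whose data $f,g,h,G,H$ are $C^2$ functions on $\mathbb R^n$, with $G$ and $H$ taking values in $\mathbb R^m$. Scholtes [21] analyzed its approximation, for $t\ge0$, by

$$\begin{aligned}\text{Reg}(t):\quad \min_x f(x)\quad\text{subject to}\quad &g(x)\ge0,\quad h(x)=0,\quad G(x)\ge0,\quad H(x)\ge0,\\ &G_i(x)H_i(x)\le t,\quad i=1,\dots,m.\end{aligned} \tag{1.2}$$

Ralph and Wright [17, Theorem 3.7] refined his analysis. Their result, restated below as Theorem 3.1, gives a unique stationary point $x(t)$ of Reg(t) near a strongly stationary point $x^*$ of (1.1). This point is piecewise smooth in $t$, and $\|x(t)-x^*\|=O(t)$. They assume linear independence of the active gradients (MPEC-LICQ) and a strong second-order condition (RNLP-SSOSC). We weaken both assumptions and determine how far the second-order condition can be weakened.

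Our main result is Theorem 3.2. It assumes an error bound for the system $g\ge0$, $h=0$, $G\ge0$, $H\ge0$, and two second-order conditions called DIR-SOSC and ARC-SOSC. The multipliers may be nonunique and may form an unbounded set. The theorem gives uniqueness and the $O(t)$ estimate among stationary points with $f(x)\le f(x^*)+t$. Under the additional hypotheses listed in the abstract, it removes this restriction and gives piecewise smoothness. MPEC-LICQ supplies these additional hypotheses, so Theorem 3.1 is a special case.

As one consequence, suppose the constraints are affine and $\nabla^2f(x^*)$ is positive definite. Then uniqueness and the $O(t)$ estimate hold near a strongly stationary $x^*$ with no further constraint qualification (Corollary 3.7).

Section 4 contains the converse. Under the Mangasarian-Fromovitz constraint qualification (MFCQ) for the same system, our conditions are the weakest possible ones that involve only values and first and second derivatives at $x^*$.

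Several other works are related. Lämmel and Shikhman [14] trace unique stationary points of Reg(t) near nondegenerate C-stationary points, including saddle points, under MPEC-LICQ and with nonvanishing multipliers. They treat a disjunctive regularization in [15]. Hoheisel, Kanzow, and Schwartz [11] weaken MPEC-LICQ in the analysis of limit points. Gfrerer and Klatte [8] prove upper Lipschitz estimates under subregularity conditions when the data of an MPEC are perturbed. For standard nonlinear programs, Kojima [13] obtains uniqueness under MFCQ and a strong second-order condition, and Ralph and Dempe [16] add a constant rank condition to obtain piecewise smoothness. These last two results do not apply to Reg(0), which violates MFCQ at every feasible point.

We borrow the following ideas.

- DIR-SOSC, and its use in $O(t)$ estimates and expansions of minimizers, come from Shapiro [23] and Gauvin and Janin [7]; see also [2, 4].
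- Section 3.2 is in the spirit of Anitescu's theorem [1] that MFCQ and quadratic growth isolate a stationary point.
- Our rank condition is built on 2-regularity [3]. Gfrerer and Mordukhovich [9] use 2-regularity to study tilt stability, and they also prove necessity by changing the data while keeping two derivatives fixed.
- The reduction to vertex multipliers follows [13, 16].

Norms are Euclidean unless indicated. A subscript $J$ selects the components or rows indexed by $J$. We pass to subsequences without relabeling.

## 2. Assumptions and Background

Section 2.1 fixes notation and constraint qualifications, Section 2.2 introduces the second-order conditions, and Section 2.3 proves a growth estimate.

### 2.1. First-Order Conditions and Constraint Qualifications

Let $x^*$ be feasible for (1.1). We translate so that $x^*=0$ and $f(0)=0$. Pair $i$ is *biactive* if $G_i(0)=H_i(0)=0$. Components of $g,G,H$ that are positive at $0$ stay positive in all neighborhoods considered, and we omit their sign constraints. The remaining constraints of Reg(t) are written

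$$c_j(x)+ta_j=0\quad(j\in E),\qquad c_j(x)+ta_j\ge0\quad(j\in N). \tag{2.1}$$

Here $E$ indexes $h$. The set $N$ indexes the active components of $g$, the active components of $G$ and $H$ (a subset $B$), and the *products* $c_j=-G_iH_i$ (a subset $P$). We have $a_j=1$ on $P$, $a_j=0$ elsewhere, and $c(0)=0$.

Let $F(t)$ be the set defined by (2.1), let $c'(x)$ be the Jacobian of $c$, and put

$$\begin{gathered}A=c'(0),\qquad c''(u,v)=\big(u^T\nabla^2c_j(0)v\big)_j,\\ L(x,\lambda)=f(x)-\lambda^Tc(x),\qquad Q(\lambda)=\nabla^2_{xx}L(0,\lambda),\\ Z=\{z\mid z_E=0,\ z_N\ge0\},\qquad Y=\{\lambda\mid\lambda_N\ge0\},\qquad J_0(\lambda)=E\cup\operatorname{supp}\lambda .\end{gathered}$$

A point $x\in F(t)$ is *stationary* for Reg(t) if it has a *multiplier*, that is, a vector $\lambda\in Y$ with $\nabla_xL(x,\lambda)=0$ and $\lambda^T(c(x)+ta)=0$. Strong stationarity of $x^*$ is equivalent to stationarity for Reg(0) [17, Section 2.1]. We take this as the definition, so $x^*$ is *strongly stationary* if

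$$\Lambda=\{\lambda\in Y\mid A^T\lambda=\nabla f(0)\}\ne\emptyset .$$

In that case let $\theta=\min_{\lambda\in\Lambda}a^T\lambda\ge0$, and let $\Lambda_*$ be the set of minimizers. By duality, the linear program

$$\min_d\ \nabla f(0)^Td\quad\text{subject to}\quad Ad+a\in Z \tag{2.2}$$

has value $-\theta$. For feasible $d$ and $\lambda\in\Lambda$, we have $\lambda^T(Ad+a)=0$ exactly when $d$ solves (2.2) and $\lambda\in\Lambda_*$.

For $I\subset B$, define

$$R_I(x)=\sum_{j\in E\cup I}|c_j(x)|+\sum_{j\in N\setminus(P\cup I)}\max(0,-c_j(x)),\qquad C_I=\{x\mid R_I(x)=0\}.$$

Near $0$, the *base set* $C=C_\emptyset$ is given by $g\ge0$, $h=0$, $G\ge0$, $H\ge0$. For $J\supset E$, we say that $A_J$ *satisfies MFCQ* if $A_E$ has full row rank and some vector $e$ has $A_Ee=0$ and $A_je>0$ for all $j\in J\setminus E$.

**Definition 2.1.**

(a) *BASE-EB* holds if $\operatorname{dist}(x,C)\le\kappa R_\emptyset(x)$ for some $\kappa$ and all $x$ near $0$.

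(b) *FACE-EB* holds if $\operatorname{dist}(x,C_I)\le\kappa R_I(x)$ for some $\kappa$, all $I\subset B$, and all $x$ near $0$.

(c) *BASE-MFCQ* holds if the rows $A_j$, $j\notin P$, satisfy MFCQ. *MPEC-LICQ* holds if these rows are linearly independent.

With MPEC-MFCQ defined as in [17, Definition 2.5], it follows from [17, Theorem 5.1(b)] and [18] that

$$\text{MPEC-LICQ}\Rightarrow\text{MPEC-MFCQ}\Rightarrow\text{BASE-MFCQ}\Rightarrow\text{BASE-EB}.$$

FACE-EB holds if $g,h,G,H$ are affine [10], or if their active components satisfy the constant rank condition [12]. It also holds if the tightened system $C_B$ of [20] satisfies MFCQ, since then every $C_I$ does. In particular, MPEC-LICQ implies FACE-EB.

**Lemma 2.2.** *Let $Ad+a\in Z$ and $J(d)=\{j\mid A_jd+a_j=0\}$.*

*(a) If a product belongs to $J(d)$, then its pair is not biactive and its active factor does not belong to $J(d)$.*

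*(b) Under MPEC-LICQ, $A_{J(d)}$ has full row rank. Under BASE-MFCQ, it satisfies MFCQ.*

*Proof.* The row of a biactive product is zero. If $G_i(0)=0<H_i(0)$, the row is $-H_i(0)\nabla G_i(0)^T$, and membership in $J(d)$ forces $\nabla G_i(0)^Td>0$. The other case is symmetric. This proves (a) and the first part of (b). If $e$ is the vector in BASE-MFCQ, then $A_j(e-\gamma d)=A_je+\gamma a_j$ on $J(d)$. Thus $e-\gamma d$ verifies MFCQ for large $\gamma$. ∎

We use a standard consequence of MFCQ. If $A_J$ satisfies MFCQ and $W$ is close to $A_J$, then the vectors $\mu\in Y$ supported in $J$ with $W^T\mu_J=b$ form a polytope, bounded by a fixed multiple of $\|b\|$. At any vertex $\mu$, the rows of $W$ indexed by $J_0(\mu)$ are linearly independent.

### 2.2. Second-Order Conditions

The critical cone is $K=\{s\mid As\in Z,\ \nabla f(0)^Ts\le0\}$. If $s\in K$ and $\lambda\in\Lambda$, then $\nabla f(0)^Ts=0$ and $A_{J_0(\lambda)}s=0$.

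Substituting $x=td+t^2w$ and the multiplier $\lambda+t\eta$ into the stationarity conditions, and keeping the leading terms, leads to the following object.

**Definition 2.3.** Given $(d,w,\lambda,\eta)$, put

$$\alpha=Ad+a,\qquad\beta=Aw+\tfrac12c''(d,d),$$
$$J_-=J_0(\lambda)\cup\operatorname{supp}\eta,\qquad J_+=\{j\mid\alpha_j=\beta_j=0\}.$$

The quadruple is an *arc*, with *direction* $d$, if

$$A^T\lambda=\nabla f(0),\qquad A^T\eta=Q(\lambda)d,\qquad J_-\subset J_+,$$

and if $\alpha+t\beta\in Z$ and $\lambda+t\eta\in Y$ for all small $t>0$.

Every arc has $\lambda^T\alpha=0$, so $\lambda\in\Lambda_*$ and $d$ solves (2.2).

For an index set $J$, let $\Pi_J$ be the orthogonal projector onto $\ker A_J^T$, and define the matrix

$$A_J[d]=A_J+\Pi_J\,c_J''(d,\cdot).$$

It equals $A_J$ when $A_J$ has full row rank. In general,

$$\ker A_J[d]=\{s\mid A_Js=0,\ c_J''(d,s)\in\operatorname{range}A_J\}, \tag{2.3}$$

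and this subspace can only shrink as $J$ grows. Full row rank of $A_J[d]$ is 2-regularity of $c_J$ in the direction $d$.

**Definition 2.4.** Let $x^*$ be strongly stationary.

(a) *DIR-SOSC* holds if for every nonzero $s\in K$ there is $\lambda\in\Lambda_*$ with $s^TQ(\lambda)s>0$.

(b) *ARC-SOSC* holds if all arcs have the same direction and, for every arc with $d\ne0$, $Q(\lambda)$ is positive definite on $\ker A_{J_-}[d]$.

(c) *ARC-RANK* holds if, for every arc with $d\ne0$, $A_J[d]$ has full row rank whenever $J_-\subset J\subset J_+$ and $|J|\le n$.

(d) *DIR-SSOSC* holds if $Q(\lambda)$ is positive definite on $\ker A_{J_0(\lambda)}$ for every $\lambda\in\Lambda_*$.

The last condition serves as a simple test for the first two. Under MPEC-LICQ there is a unique $\pi^*$ with $\pi^*_P=0$ and $A^T\pi^*=\nabla f(0)$, namely the vector of MPEC multipliers. The *RNLP-SSOSC* of [17] then says that $Q(\pi^*)$ is positive definite on $\ker A_{J_0(\pi^*)}$.

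**Proposition 2.5.** *Let $x^*$ be strongly stationary.*

*(a) DIR-SSOSC implies DIR-SOSC and ARC-SOSC.*

*(b) DIR-SSOSC holds under MPEC-LICQ and RNLP-SSOSC. It also holds if $g,h,G,H$ are affine and $\nabla^2f(x^*)$ is positive definite.*

*(c) MPEC-LICQ implies ARC-RANK.*

*Proof.* (a) Both $K$ and $\ker A_{J_-}[d]$ lie in $\ker A_{J_0(\lambda)}$, so only uniqueness of the direction needs proof. Take two arcs, the second marked by primes, with $s=d'-d\ne0$. By complementary slackness, $\alpha$ and $\alpha'$ vanish on $J_0(\lambda)$. Hence $s^TQ(\lambda)s>0$, and

$$d^TQ(\lambda)s=\eta^T(\alpha'-\alpha)=\eta^T\alpha'\ge0 .$$

For $\mu\in\Lambda$, the quantity $\frac12d'^TQ(\mu)d'+\mu^T\beta'$ does not depend on $\mu$. Since $\lambda'^T\beta'=0\le\lambda^T\beta'$, we obtain

$$d'^TQ(\lambda')d'\ge d'^TQ(\lambda)d'>d^TQ(\lambda)d .$$

Exchanging the two arcs gives a contradiction.

(b) Let $\lambda\in\Lambda_*$, with component $\rho_i$ for the $i$th product. Minimality of $a^T\lambda$ gives $\rho_i=0$ for biactive pairs. For any other pair, $\rho_i$ and the multiplier of the active factor cannot both be positive, since otherwise both could be reduced.

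Form $\pi$ from $\lambda$ by subtracting $\rho_iH_i(0)$ from the multiplier of each active $G_i$, subtracting $\rho_iG_i(0)$ from that of each active $H_i$, and setting $\pi_P=0$. Then $A^T\pi=\nabla f(0)$ and $\ker A_{J_0(\pi)}=\ker A_{J_0(\lambda)}$. On this kernel,

$$s^T(Q(\lambda)-Q(\pi))s=2\sum_i\rho_i(\nabla G_i(0)^Ts)(\nabla H_i(0)^Ts)=0 .$$

In the first case $\pi=\pi^*$, and in the second $Q(\pi)=\nabla^2f(0)$.

(c) This follows from Lemma 2.2(b), since $J_+\subset J(d)$. ∎

The next two examples show that the new conditions are strictly weaker, both with and without MPEC-LICQ.

**Example 1.** Consider

$$\min\ -y+y(u+v)+u^2+v^2+3uv\quad\text{subject to}\quad0\le y\perp1\ge0,\quad0\le u\perp v\ge0 .$$

MPEC-LICQ holds at $0$, but RNLP-SSOSC fails along $(y,u,v)=(0,1,-1)$. The only element of $\Lambda_*$ puts weight $1$ on the first product. DIR-SOSC holds because $K=\{0\}\times\mathbb R^2_+$.

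An arc has $d=(1,d_u,d_v)$ with $d_u,d_v\ge0$. The components of $\eta$ for $u\ge0$ and $v\ge0$ are $1+2d_u+3d_v$ and $1+3d_u+2d_v$. Both are positive, so $d=(1,0,0)$ and $\ker A_{J_-}=\{0\}$. Thus ARC-SOSC holds.

**Example 2.** Consider

$$\min\ -y-z^2\quad\text{subject to}\quad0\le y\perp1+z\ge0,\quad0\le y+5z^2\perp1-z\ge0 .$$

BASE-MFCQ holds at $0$. Both MPEC-LICQ and MPEC-MFCQ fail, since $\nabla G_1(0)=\nabla G_2(0)$. The elements of $\Lambda_*$ are weights $\rho_1+\rho_2=1$ on the products. On $K=\{0\}\times\mathbb R$ the curvature is $10\rho_2-2$, so DIR-SOSC holds and DIR-SSOSC fails.

An arc has $d=(1,\zeta)$ with $\rho_1(1-2\zeta)+\rho_2(8\zeta-1)=0$. The conditions on $\beta$ require $\zeta\in[0,2/5]$ if $\rho_1>0$, and $\zeta\notin(0,2/5)$ if $\rho_2>0$. The only solution is $\zeta=0$, $\rho_1=\rho_2=\frac12$. Then $J_-=J_+=P$, and $A_P[d]$ has rows $(-1,-1)$ and $(-1,1)$. Hence ARC-SOSC and ARC-RANK hold.

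### 2.3. Local Quadratic Increase

If $x_k,y_k\to0$ and $\lambda_k\to\lambda$, Taylor's theorem gives, with $p_k=y_k-x_k$,

$$L(y_k,\lambda_k)-L(x_k,\lambda_k)=\nabla_xL(x_k,\lambda_k)^Tp_k+\tfrac12p_k^TQ(\lambda)p_k+o(\|p_k\|^2). \tag{2.4}$$

In particular, for fixed $\lambda\in\Lambda$ and $x\in F(t)$,

$$f(x)\ge-t\,a^T\lambda+\tfrac12x^TQ(\lambda)x+o(\|x\|^2). \tag{2.5}$$

Now suppose that $\lambda_k$ and $\hat\lambda_k$ have the same limit, that $\nabla_xL(0,\hat\lambda_k)=0$, and that $\nabla_xL(x_k,\lambda_k)=o(\|x_k\|)$. Apply (2.4) from $0$ to $x_k$ with $\hat\lambda_k$, and from $x_k$ to $0$ with $\lambda_k$. On subtracting, the Hessian terms cancel:

$$2f(x_k)=(\lambda_k+\hat\lambda_k)^Tc(x_k)+o(\|x_k\|^2). \tag{2.6}$$

This identity requires no sign conditions on $\lambda_k$ or $\hat\lambda_k$.

**Lemma 2.6.** *Let $x^*$ be strongly stationary and satisfy DIR-SOSC.*

*(a) There are no sequences $t_k\ge0$ and $x_k\in F(t_k)$ with $0\ne x_k\to0$, $t_k=o(\|x_k\|)$, and $f(x_k)\le-\theta t_k+o(\|x_k\|^2)$.*

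*(b) Let $U$ be a sufficiently small closed ball about $0$. If $t_k\to0$, $x_k\in F(t_k)\cap U$, and $f(x_k)\le t_k$, then $\|x_k\|^2=O(t_k)$.*

*Proof.* (a) Any limit point $s$ of $x_k/\|x_k\|$ lies in $K$. Choosing $\lambda\in\Lambda_*$ with $s^TQ(\lambda)s>0$ contradicts (2.5).

(b) By (a) with $t_k=0$, we have $f>0$ on $(F(0)\cap U)\setminus\{0\}$ for small $U$. Compactness then gives $x_k\to0$. If the bound failed, a subsequence would have $x_k\ne0$ and $t_k=o(\|x_k\|^2)$, contradicting (a). ∎

## 3. Properties of Stationary Points of Reg(t)

We call $x(\cdot)$ *piecewise smooth* if, for small $t\ge0$, it agrees with a continuous selection of finitely many $C^1$ functions defined on an interval $(-\epsilon,\epsilon)$. Such selections are locally Lipschitz [22]. The result to be improved is the following.

**Theorem 3.1** (Ralph and Wright [17, Theorem 3.7]). *Let $x^*$ be strongly stationary and satisfy MPEC-LICQ and RNLP-SSOSC. Then, for all small $t\ge0$, Reg(t) has exactly one stationary point $x(t)$ in a fixed neighborhood of $x^*$. The function $x(\cdot)$ is piecewise smooth, and $\|x(t)-x^*\|=O(t)$.*

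For a closed ball $U$ centered at $x^*$, let

$$S(t)=\{x\in U\mid x\text{ is stationary for Reg}(t),\ f(x)\le f(x^*)+t\}.$$

We say that (1.1) has a *solution path* at $x^*$ if there are $U$, $\bar t>0$, and $M$ such that, for every $t\in[0,\bar t\,]$:

- $S(t)$ consists of a single point $x(t)$;
- $x(t)$ minimizes $f$ over $F(t)\cap U$;
- $\|x(t)-x^*\|\le Mt$.

**Theorem 3.2.** *Let $x^*$ be strongly stationary and satisfy BASE-EB, DIR-SOSC, and ARC-SOSC. Then (1.1) has a continuous solution path at $x^*$. Arcs exist, and their common direction $d$ satisfies $x(t)=x^*+td+o(t)$. Moreover:*

*(a) If FACE-EB holds, or if the data are real analytic near $x^*$, then $U$ and $\bar t$ can be chosen so that $x(t)$ is the only stationary point of Reg(t) in $U$.*

*(b) If BASE-MFCQ and ARC-RANK hold, or if the data are real analytic near $x^*$, then the path is piecewise smooth.*

We bound the multipliers in Section 3.1 and locate the stationary points in Section 3.2. Uniqueness is proved in Section 3.3 and smoothness in Section 3.4.

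### 3.1. Boundedness of Lagrange Multipliers

In [17, Proposition 3.6], multipliers are shown to be bounded under MPEC-LICQ at solutions within $O(t)$ of $x^*$. We need boundedness at distance $O(t^{1/2})$ under BASE-EB.

**Proposition 3.3.** *Let $x^*$ be strongly stationary and satisfy BASE-EB. Let $0<t_k\to0$, and let $x_k$ be a stationary point or a local minimizer of Reg($t_k$) with $\|x_k\|^2=O(t_k)$. Then $x_k$ is stationary for all large $k$, and its multipliers can be chosen to form a bounded sequence.*

*Proof.* There are $\epsilon_k\ge0$ and bounded $\mu_k\in Y$ such that

$$\epsilon_k+a^T\mu_k=1,\qquad\epsilon_k\nabla f(x_k)=c'(x_k)^T\mu_k,\qquad\mu_k^T(c(x_k)+t_ka)=0 .$$

For a stationary point, divide the stationarity equation by $1+a^T\lambda$ and apply Lemma A.1(a) to the components outside $P$. For a local minimizer, apply Lemma A.1(b) on $C$ to the maximum of $f-f(x_k)$ and the functions $-c_j-t_k$, $j\in P$.

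It suffices to show that $\liminf\epsilon_k>0$. Suppose instead that $\epsilon_k\to0$ and $\mu_k\to\mu$. Then $A^T\mu=0$ and $a^T\mu=1$, and the constraints in $\operatorname{supp}\mu$ are active at $x_k$ for large $k$. Hence

$$-t_k=\mu^Tc(x_k)=\tfrac12\mu^Tc''(x_k,x_k)+o(t_k).$$

Next, expand $\mu_k^Tc-\epsilon_kf$ about its critical point $x_k$ and evaluate at $0$:

$$0=-t_k-\epsilon_kf(x_k)+\tfrac12\mu^Tc''(x_k,x_k)+o(t_k).$$

Thus $\epsilon_kf(x_k)=-2t_k+o(t_k)$. This is impossible, because $f(x_k)/t_k$ is bounded below by (2.5). ∎

### 3.2. Estimating the Distance to the MPEC Solution

The next theorem extends [17, Theorem 3.3], which assumes MPEC-LICQ and concerns one localized global minimizer.

**Theorem 3.4.** *Let $x^*$ be strongly stationary and satisfy BASE-EB and DIR-SOSC. For every sufficiently small $U$, there are $\bar t>0$ and $M$ such that the following holds for $t\in[0,\bar t\,]$. Every minimizer of $f$ over $F(t)\cap U$ belongs to $S(t)$. Every $x\in S(t)$ satisfies $\|x-x^*\|\le Mt$ and has a multiplier of norm at most $M$.*

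*Proof.* The case $t=0$ follows from Lemma 2.6(b). For $t>0$, minimizers over $F(t)\cap U$ exist and have $f\le0$, since $0\in F(t)$. By Lemma 2.6(b) they are interior to $U$ for small $t$, and by Proposition 3.3 they are stationary. The same two results, applied to arbitrary sequences $x_k\in S(t_k)$ with $t_k\to0$, give the uniform bound on multipliers.

Suppose the distance estimate fails. Then there are $x_k\in S(t_k)$ with $r_k=\|x_k\|\to0$ and $t_k=o(r_k)$. We may assume that they have a common active set $J$ and multipliers $\lambda_k\to\lambda$.

The polyhedron $\{\mu\in\Lambda\mid\operatorname{supp}\mu\subset J\}$ contains $\lambda$, and $\|A^T\lambda_k-\nabla f(0)\|=O(r_k)$. By Hoffman's bound [10], it contains a point $\hat\lambda_k=\lambda_k+O(r_k)$. Since $c_J(x_k)=-t_ka_J$, identity (2.6) yields

$$2f(x_k)=-2t_ka^T\hat\lambda_k+O(t_kr_k)+o(r_k^2)\le-2\theta t_k+o(r_k^2).$$

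This contradicts Lemma 2.6(a). ∎

We now exclude stationary points with larger objective values.

**Proposition 3.5.** *In the setting of Theorem 3.4, suppose that FACE-EB holds or that the data are real analytic near $x^*$. If $U$ and $\bar t$ are small enough, then for $t\in[0,\bar t\,]$ every stationary point of Reg(t) in $U$ belongs to $S(t)$.*

*Proof.* Otherwise there are $t_k\to0$ and stationary points $x_k\to0$ of Reg($t_k$) with $f(x_k)>t_k$. In particular, $x_k\ne0$.

*Analytic data.* The pairs $(x,t)$ in a small closed ball about $(0,0)$ with $t\ge0$, $x$ stationary for Reg(t), and $f(x)>t$ form a globally subanalytic set. By the curve selection and monotonicity theorems [6], this set contains a $C^1$ curve $(x(\sigma),t(\sigma))$, $0<\sigma<\epsilon$, that tends to $(0,0)$ as $\sigma\downarrow0$, has a constant active set, and satisfies $\dot t\ge0$. For any multiplier $\lambda$ at a point of the curve,

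$$\frac{d}{d\sigma}f(x(\sigma))=\lambda^Tc'(x)\dot x=-(a^T\lambda)\,\dot t\le0 .$$

So $f\le0$ on the curve, a contradiction.

*FACE-EB.* Suppose first that $\|x_k\|^2=O(t_k)$ along a subsequence. Proposition 3.3 gives multipliers $\lambda_k\to\lambda\in\Lambda$. Then (2.6) with $\hat\lambda_k=\lambda$ gives $f(x_k)\le o(t_k)$, a contradiction. Hence $t_k=o(\|x_k\|^2)$.

We claim that there are bounded vectors $\pi_k$ such that

$$\nabla_xL(x_k,\pi_k)=O(t_k),\qquad\pi_{k,j}\,c_j(x_k)\le0\quad\text{for all }j. \tag{3.1}$$

Granting this, let $\pi_k\to\pi$. Then $\nabla_xL(0,\pi)=0$, and $\pi^Tc(x_k)\le0$ for large $k$. So (2.6) gives $f(x_k)\le o(\|x_k\|^2)$, which contradicts Lemma 2.6(a).

To prove the claim, take any multiplier at $x_k$, with product components $\rho_i$. Form $\pi_k$ as in the proof of Proposition 2.5(b), but with $G$ and $H$ evaluated at $x_k$. Then

$$\nabla f(x_k)=c'(x_k)^T\pi_k+e_k,$$

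where $e_k$ collects the terms $-\rho_iG_i\nabla H_i$ with $H_i(0)>0$ and $-\rho_iH_i\nabla G_i$ with $G_i(0)>0$. We may assume that $I=\{j\in B\mid\pi_{k,j}<0\}$ is independent of $k$. For $j\in N\setminus(P\cup I)$ we have $\pi_{k,j}\ge0$ and $\pi_{k,j}c_j(x_k)=0$.

If $t_k=0$ along a subsequence, then $e_k=0$ and $x_k\in C_I$. Lemma A.1(a) for $C_I$ gives (3.1).

Now let $t_k>0$. Whenever $\rho_i>0$, we have $G_iH_i=t_k$, so both factors are positive and their own multipliers vanish. It follows that $c_j(x_k)>0$ for $j\in I$, and that $\|e_k\|=O(t_km_k)$, where $m_k=\|\pi_{k,I}\|_1$. If $m_k$ is bounded, we obtain (3.1) by applying Lemma A.1(a) for $C$ to the components outside $I$.

It remains to exclude $m_k\to\infty$. In that case let $-\pi_{k,I}/m_k\to\omega\ge0$ and $I'=\operatorname{supp}\omega\ne\emptyset$. Then

$$v_k:=\frac1{m_k}\sum_{j\notin I}\pi_{k,j}\nabla c_j(x_k)=\sum_{j\in I'}\omega_j\nabla c_j(x_k)+o(1). \tag{3.2}$$

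Put $\gamma_k=\sum_{j\in I'}c_j(x_k)$, which is positive and tends to zero. FACE-EB provides $p_k\in C_{I'}$ with $\|p_k-x_k\|\le\kappa\gamma_k$. By (3.2),

$$v_k^T(p_k-x_k)\le-\gamma_k\min_{j\in I'}\omega_j+o(\gamma_k).$$

On the other hand, Lemma A.1(a) gives $v_k=c'(x_k)^T\pi_k'$ with $\pi'_k$ bounded and $\pi_k'^Tc(p_k)\ge0=\pi_k'^Tc(x_k)$. Therefore $v_k^T(p_k-x_k)\ge-O(\gamma_k^2)$, a contradiction. ∎

**Example 3.** BASE-EB cannot be dropped from Theorem 3.4. The problem of minimizing $-y+z^2$ subject to $y^2=z^3$ and $0\le y\perp1\ge0$ satisfies DIR-SSOSC at $0$. Yet for small $t$, the solution of Reg(t) is $(t,t^{2/3})$.

**Example 4.** The extra hypothesis in Proposition 3.5 cannot be dropped, even under MPEC-MFCQ. Let $\phi(z)=e^{-1/z^2}\sin^2(1/z)$, with $\phi(0)=0$. Minimize $y+z^2$ subject to $y\ge\phi(z)$ and $0\le y\perp y\ge0$. MPEC-MFCQ and DIR-SSOSC hold at $0$.

Fix any zero $\bar z>0$ of $\phi$. For small $t>0$, let $z_t$ be the nearest point to the left of $\bar z$ with $\phi(z_t)=\sqrt t$. Then $(\sqrt t,z_t)$ is stationary. The multipliers are $\lambda=2z_t/|\phi'(z_t)|>1$ for the first constraint and $(\lambda-1)/(2\sqrt t)$ for the product. Such zeros $\bar z$ lie arbitrarily close to $0$.

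### 3.3. Local Uniqueness

The following lemma produces arcs from nearly stationary points.

**Lemma 3.6.** *Let $0<t_k\to0$, $x_k\in F(t_k)$, and $x_k/t_k\to d$. Let $J\supset E$ be a set of constraints active at every $x_k$. Suppose that $\lambda_k\in Y$ is supported in $J$, that $\lambda_k\to\lambda$, and that $\nabla_xL(x_k,\lambda_k)=o(t_k)$. Then there is an arc $(d,w,\lambda,\eta)$ with $J_-\subset J\subset J_+$ such that*

$$A^T\xi=0,\quad\operatorname{supp}\xi\subset J_-\quad\Longrightarrow\quad\operatorname{supp}\xi\subset J_0(\lambda). \tag{3.3}$$

*Proof.* Taking limits gives $\lambda\in\Lambda$, $\alpha=Ad+a\in Z$, and $\alpha_J=0$. Put $w_k=(x_k-t_kd)/t_k^2$. For $j\in J(d)$,

$$t_k^{-2}\big(c_j(x_k)+t_ka_j\big)=A_jw_k+\tfrac12c_j''(d,d)+o(1).$$

The left side is nonnegative, and it is zero on $J$. Linear images of polyhedral cones are closed. Hence some $w$ makes $\beta=Aw+\frac12c''(d,d)$ nonnegative on $J(d)$ and zero on $J$.

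Similarly, $A^T(\lambda_k-\lambda)/t_k\to Q(\lambda)d$, and $(\lambda_k-\lambda)/t_k$ lies in the polyhedral cone

$$\{\eta\mid\operatorname{supp}\eta\subset J,\ \ \eta_j\ge0\text{ for }j\notin J_0(\lambda)\}.$$

So this cone contains a solution of $A^T\eta=Q(\lambda)d$, and any such $\eta$ completes an arc. Choose one with the fewest nonzero components outside $J_0(\lambda)$. If $\xi$ violated (3.3), adding a suitable multiple of $\xi$ to $\eta$ would reduce that number without leaving the cone. ∎

*Proof of Theorem 3.2, except part (b).* By Theorem 3.4, $S(t)$ is nonempty, and its elements are $O(t)$ and have bounded multipliers. By Lemma 3.6 arcs exist, and by ARC-SOSC,

$$x_k/t_k\to d\quad\text{whenever }0<t_k\to0\text{ and }x_k\in S(t_k). \tag{3.4}$$

*Case $d=0$.* Suppose that $0\ne x_k\in S(t_k)$ with $t_k\to0$. Choose $\ell>0$ with $|c_j(x)|\le\ell\|x\|$ on $U$ for $j\in P$. Since $x_k=o(t_k)$, the products are inactive at $x_k$ for large $k$. So $x_k$ is also stationary for Reg($\ell\|x_k\|$), with the same multiplier. Lemma 3.6 now gives an arc whose direction has norm $1/\ell$, a contradiction. Thus $S(t)=\{0\}$ for small $t$.

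*Case $d\ne0$.* Suppose that $x_k\ne y_k$ both lie in $S(t_k)$, where $t_k\to0$, with multipliers $\lambda_k\to\lambda$ and $\lambda_k'\to\lambda'$. By (3.4), $\sigma_k=\|y_k-x_k\|=o(t_k)$. Let $s_k=(y_k-x_k)/\sigma_k\to s$, and put

$$z_k=c(x_k)+t_ka,\qquad z_k'=c(y_k)+t_ka.$$

Apply (2.4) from $x_k$ to $y_k$ with $\lambda_k$, and from $y_k$ to $x_k$ with $\lambda'_k$. Adding gives

$$\lambda_k^Tz_k'+\lambda_k'^Tz_k=-\tfrac12\sigma_k^2\big(s^TQ(\lambda)s+s^TQ(\lambda')s\big)+o(\sigma_k^2).$$

Each term of the two inner products on the left is nonnegative. After exchanging $x_k$ and $y_k$ if necessary, we therefore have

$$s^TQ(\lambda)s\le0,\qquad\lambda_{k,j}z'_{k,j}=O(\sigma_k^2)\quad\text{for all }j. \tag{3.5}$$

We may assume that $\lambda_{k,j}/t_k$ has a limit in $[0,\infty]$ for each $j\in N$. Let $J$ consist of $E$ and the indices with a nonzero limit. Setting the other components of $\lambda_k$ to zero changes $\nabla_xL$ by $o(t_k)$. So Lemma 3.6 gives an arc $(d,w,\lambda,\eta)$ that satisfies $J_-\subset J$ and (3.3).

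For $j\in J$ we have $z_{k,j}=0$, and the mean value theorem gives

$$z'_{k,j}/\sigma_k=A_js_k+t_kc_j''(d,s)+o(t_k). \tag{3.6}$$

The left side vanishes on $E$. By (3.5), it is $O(\sigma_k/t_k)=o(1)$ on the rest of $J$. Hence $A_Js=0$.

On $J_0=J_0(\lambda)$, the left side of (3.6) is $O(\sigma_k)=o(t_k)$. Dividing by $t_k$ shows that $c''_{J_0}(d,s)\in\operatorname{range}A_{J_0}$. By (3.3), $c''_{J_-}(d,s)$ is then orthogonal to $\ker A_{J_-}^T$, so it lies in $\operatorname{range}A_{J_-}$. Thus $s\in\ker A_{J_-}[d]$ by (2.3). Since $\|s\|=1$, (3.5) contradicts ARC-SOSC.

In both cases $S(t)$ is a singleton for small $t$, so Theorem 3.4 gives a solution path. The expansion of $x(t)$ is (3.4). Since the multipliers are bounded, the graph of $S$ is closed, and so $x(\cdot)$ is continuous. Part (a) follows from Proposition 3.5. ∎

### 3.4. Piecewise Smoothness

*Proof of Theorem 3.2(b).* For analytic data, $x(\cdot)$ is bounded and globally subanalytic, so it has a convergent Puiseux expansion at $0$ [5]. All exponents are at least $1$, because $x(t)=O(t)$. Thus $x(\cdot)$ is $C^1$ on some interval $[0,\epsilon)$, and we extend it by $td$ for $t<0$.

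Now assume BASE-MFCQ and ARC-RANK. If $d=0$ the path is constant, so let $d\ne0$. For small $t>0$, the constraints active at $x(t)$ lie in $J(d)$. By Lemma 2.2(b), the multiplier sets are uniformly bounded polytopes.

For $J\supset E$ with $|J|\le n$, let $T_J$ be the set of $t\in(0,\bar t\,]$ at which the constraints in $J$ are active and some multiplier is supported in $J$. These sets are closed in $(0,\bar t\,]$. They cover this interval, as one sees by taking vertex multipliers. After reducing $\bar t$, we may assume that every nonempty $T_J$ accumulates at $0$.

Let $t_k\in T_J$ tend to $0$, with multipliers $\lambda_k\to\lambda$ supported in $J$. Lemma 3.6 gives an arc with $J_-\subset J\subset J_+$. Hence $A_J[d]$ has full row rank, and $Q(\lambda)$ is positive definite on its kernel. Put $D_k=(\mathrm{Id}-\Pi_J)+t_k^{-1}\Pi_J$. Then $W_k=D_kc_J'(x(t_k))\to A_J[d]$, so

$$\begin{bmatrix}\nabla^2_{xx}L(x(t_k),\lambda_k)&-W_k^T\\W_k&0\end{bmatrix}\longrightarrow\begin{bmatrix}Q(\lambda)&-A_J[d]^T\\A_J[d]&0\end{bmatrix}, \tag{3.7}$$

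and the limit is nonsingular. Up to the invertible scaling $D_k$, the matrix on the left is the Jacobian in $(x,\lambda_J)$ of the system

$$\nabla f(x)-c_J'(x)^T\lambda_J=0,\qquad c_J(x)+ta_J=0. \tag{3.8}$$

The sequence was arbitrary, so after reducing $\bar t$ again, this Jacobian is nonsingular at every $t\in T_J$. The multiplier supported in $J$ is then unique and continuous on $T_J$. By the implicit function theorem, near each $t\in T_J$ the restriction of $x(\cdot)$ to $T_J$ lies on a $C^1$ branch of solutions of (3.8). Let $v_J(t)$ be the derivative of the $x$ component of this branch.

We claim that $v_J(t)\to d$ as $t\to0$ in $T_J$. Since $a_J=-A_Jd$, we have $D_ka_J=a_J$. Differentiating (3.8) shows that $v_J(t_k)$ is the first block of the solution of the linear system with the left matrix in (3.7) and right-hand side $(0,-a_J)$. Now $\beta_J=0$ gives $\Pi_Jc_J''(d,d)=0$. With $\nu=(\mathrm{Id}-\Pi_J)\eta_J$, we therefore have

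$$A_J[d]\,d=-a_J,\qquad A_J[d]^T\nu=A_J^T\eta_J=Q(\lambda)d .$$

So $(d,\nu)$ solves the limiting system, which proves the claim.

Near each $t>0$, the path is a continuous selection of finitely many $C^1$ branches, and hence is locally Lipschitz. At almost every $t$ its derivative is one of the $v_J(t)$. Integrating gives

$$x(t)-x(t')-(t-t')d=o(|t-t'|)\qquad\text{as }t,t'\to0,\quad t,t'\ge0. \tag{3.9}$$

For nonempty $T_J$, set $v_J(0)=d$. On the compact set $T_J\cup\{0\}$, the function $v_J$ is continuous, and

$$x(t)-x(t')-v_J(t')(t-t')=o(|t-t'|)$$

uniformly. This follows from the branches near positive $t$ and from (3.9) near $0$. These are the hypotheses of Whitney's extension theorem [24], so $x(\cdot)$ agrees on $T_J\cup\{0\}$ with a $C^1$ function on $\mathbb R$. These functions, together with $t\mapsto td$ for $t\le0$, give the required selection. ∎

Combining Theorem 3.2 with Proposition 2.5 gives the following. Part (a) contains Theorem 3.1, and Example 1 shows that it is strictly stronger.

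**Corollary 3.7.** *Let $x^*$ be strongly stationary.*

*(a) The conclusions of Theorem 3.1 hold under MPEC-LICQ, DIR-SOSC, and ARC-SOSC.*

*(b) For real analytic data, they hold under BASE-EB, DIR-SOSC, and ARC-SOSC.*

*(c) Suppose that $g,h,G,H$ are affine and $\nabla^2f(x^*)$ is positive definite. Then for small $t\ge0$, Reg(t) has exactly one stationary point $x(t)$ in a fixed neighborhood of $x^*$, and $\|x(t)-x^*\|=O(t)$.*

## 4. Necessity of the Second-Order Conditions

Call two MPECs with $C^2$ data *equivalent* if their data have the same values, gradients, and Hessians at $x^*$. Strong stationarity, BASE-MFCQ, the set of arcs, and the conditions in Definition 2.4 are the same for equivalent problems. So are the hypotheses of Theorem 3.1.

**Theorem 4.1.** *Let $x^*$ be strongly stationary and satisfy BASE-MFCQ.*

*(a) Every MPEC equivalent to (1.1) has a solution path at $x^*$ if and only if DIR-SOSC and ARC-SOSC hold.*

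*(b) Every equivalent MPEC has a piecewise smooth solution path at $x^*$ if and only if DIR-SOSC, ARC-SOSC, and ARC-RANK hold. The same is true with "Lipschitz near $t=0$" in place of "piecewise smooth."*

The proof turns an arc into exact stationary points of an equivalent problem, whose data we mark with tildes.

**Lemma 4.2.** *Let $(d,w,\lambda,\eta)$ be an arc with $d\ne0$, and let $E\subset J\subset J_+$. Let $0<t_k\to0$ and $x_k=t_kd+t_k^2w$, and suppose that*

$$W_k=c_J'(x_k)+o(t_k),\qquad b_k=\nabla f(x_k)+o(t_k),\qquad\epsilon_k\to0 .$$

*Then there is an equivalent MPEC with the following properties for infinitely many $k$. The point $x_k$ is feasible for its Reg($t_k$) with active set exactly $J$, we have $\tilde f(x_k)<t_k$, and at $x_k$,*

$$\tilde c_J'=W_k,\qquad\nabla\tilde f=b_k,\qquad\nabla^2\tilde c_j=\nabla^2c_j\ \ (j\in J),\qquad\nabla^2\tilde f=\nabla^2f+\epsilon_k\mathrm{Id}.$$

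*If $y_k\to0$ and $\|y_k-x_k\|/t_k$ is bounded away from zero, then the values and gradients of the data at $y_k$ can be left unchanged for the same $k$.*

*Proof.* For any equivalent problem,

$$\tilde c(x_k)+t_ka=t_k\alpha+t_k^2\beta+o(t_k^2),\qquad\tilde f(x_k)=-\theta t_k+o(t_k).$$

So for large $k$, the constraints outside $J_+$ hold strictly and $\tilde f(x_k)<t_k$.

For $j\in J_+$, prescribe the value of $\tilde c_j(x_k)+t_ka_j$ to be $0$ if $j\in J$, and $t_k^3$ otherwise. The required changes in values, gradients, and Hessians are $o(t_k^2)$, $o(t_k)$, and $o(1)$, respectively, while $\|x_k\|/t_k\to\|d\|>0$. Lemma A.2 provides corrections $p_0$ for $f$ and $p_j$ for $c_j$, $j\in J_+$, that make these changes.

For $j\notin P$, add $p_j$ to the corresponding data function. For a product $j\in J_+$, Lemma 2.2(a) shows that one factor, say $H_i$, is positive at $0$, and that the constraint $G_i\ge0$ is not in $J_+$. Replacing $G_i$ by $G_i-p_j/H_i$ adds $p_j$ to $c_j$ and changes no other constraint in $J_+$. ∎

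The arc equations supply admissible vectors $b_k$. If $J\supset J_-$, and $\lambda_k=\lambda+t_k\eta+o(t_k)$ is supported in $J$, then for every $W_k$ as in the lemma,

$$b_k:=W_k^T\lambda_{k,J}=\nabla f(x_k)+o(t_k). \tag{4.1}$$

*Proof of Theorem 4.1.* Sufficiency follows from Theorem 3.2. For necessity, assume that every equivalent MPEC has a solution path.

*Step 1: DIR-SOSC holds.* Suppose that a unit vector $s\in K$ has $s^TQ(\lambda)s\le0$ for all $\lambda\in\Lambda_*$. Let $d$ solve (2.2), and put $J=\{j\in J(d)\mid A_js=0\}$. Consider the linear program of minimizing

$$\nabla f(0)^Tw+\tfrac12s^T\nabla^2f(0)s$$

subject to $A_jw+\frac12c_j''(s,s)\ge0$ for $j\in J$, with equality on $E$. Its dual maximizes $\frac12s^TQ(\lambda)s$ over the elements of $\Lambda$ supported in $J$, which form exactly $\Lambda_*$. So some feasible $w$ has a nonpositive objective value.

Let $r_k\downarrow0$ and $y_k=r_ks+r_k^{3/2}d+r_k^2w$. At $y_k$, the constraints of Reg($r_k^{3/2}$) outside $J$ hold strictly for large $k$, and those in $J$ hold up to $o(r_k^2)$. Also $f(y_k)\le-\theta r_k^{3/2}+o(r_k^2)$. By BASE-EB, there are $x_k=y_k+o(r_k^2)$ in $C$ and $t_k=r_k^{3/2}+o(r_k^2)$ such that

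$$x_k\in F(t_k),\qquad f(x_k)\le-\theta t_k+o(r_k^2).$$

Since $t_kr_k=o(r_k^2)$, Lemma A.2 lets us change $f$ alone so that $\tilde f(x_k)\le-\theta t_k-t_kr_k$ for infinitely many $k$. By (2.5), the solution path of the new problem has objective value at least $-\theta t_k-O(t_k^2)$ at $t_k$. As $t_k=o(r_k)$, this contradicts its minimality.

*Step 2: all arcs have the same direction.* Let $x(\cdot)$ be the path of (1.1), and choose $t_k\downarrow0$ with $x(t_k)/t_k\to d^0$. Consider any arc. If $d=0$, then $a^T\lambda=\lambda^T\alpha=0$. So $0\in S(t)$ for all $t$, and $d^0=0=d$.

Suppose that $d\ne0$ and $d\ne d^0$. Apply Lemma 4.2 with $J=J_-$, $W_k=c_J'(x_k)$, $\epsilon_k=0$, and $y_k=x(t_k)$, taking $b_k$ from (4.1) with $\lambda_k=\lambda+t_k\eta$. For the new problem, $S(t_k)$ contains the distinct points $x_k$ and $y_k$ for infinitely many $k$. This is a contradiction, so $d=d^0$.

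*Step 3: ARC-SOSC holds.* Suppose that an arc with $d\ne0$ admits a unit vector $s\in\ker A_{J_-}[d]$ with $s^TQ(\lambda)s\le0$. Take $t_k,x_k$ as in Lemma 4.2. Choose $u$ with $A_{J_-}u+c''_{J_-}(d,s)=0$, and put $s_k=s+t_ku$. Then $c'_{J_-}(x_k)s_k=o(t_k)$. So the matrix

$$W_k=c'_{J_-}(x_k)\big(\mathrm{Id}-s_ks_k^T/\|s_k\|^2\big)$$

equals $c'_{J_-}(x_k)+o(t_k)$ and annihilates $s_k$.

Define $b_k$ by (4.1) with $\lambda_k=\lambda+t_k\eta$. By Lemma 2.2(b), for large $k$ the vectors $\mu\in Y$ supported in $J_-$ with $W_k^T\mu_{J_-}=b_k$ form a polytope, and it contains $\lambda_k$. Let $\mu_k$ be a vertex that minimizes the affine function $\mu\mapsto s_k^T\nabla^2_{xx}L(x_k,\mu)s_k$. Comparison with $\lambda_k$ shows that the minimum is at most $o(1)$. So there are $\epsilon_k\to0$ with

$$s_k^T\big(\nabla^2_{xx}L(x_k,\mu_k)+\epsilon_k\mathrm{Id}\big)s_k<0 .$$

We may assume that $J=J_0(\mu_k)$ is constant. Apply Lemma 4.2 with this $J$ and the corresponding rows of $W_k$. In the new problem, $x_k\in S(t_k)$ for infinitely many $k$, and the active gradients there are linearly independent. The second-order necessary condition fails along $s_k$, so $x_k$ is not a local minimizer. This contradiction proves (a).

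*Step 4: Lipschitz paths force ARC-RANK.* Suppose that ARC-RANK fails for some arc with $d\ne0$ and some $J$, and take $t_k,x_k$ as before. We have $a_J\ne0$. Otherwise $a^T\lambda=0$, and $(0,0,\lambda,0)$ would be an arc, contrary to Step 2.

Choose $\zeta\ne0$ with $A_J[d]^T\zeta=0$, and put $\xi=\Pi_J\zeta$. Then

$$A_J^T\xi=0,\qquad A_J^T\zeta+c_J''(d,\cdot)^T\xi=0 .$$

Here $\xi\ne0$, since otherwise $A_J^T\zeta=0$ and $\zeta=\Pi_J\zeta=0$. Choose $\xi_k=\xi+t_k\zeta+O(t_k^2)$ with $a_J^T\xi_k\ne0$. Then $c_J'(x_k)^T\xi_k=o(t_k)$. So the matrix

$$\big(\mathrm{Id}-\xi_k\xi_k^T/\|\xi_k\|^2\big)c_J'(x_k)$$

equals $c_J'(x_k)+o(t_k)$, and its transpose annihilates $\xi_k$. Because $|J|\le n$, matrices of full row rank are dense. We can therefore choose $W_k=c_J'(x_k)+o(t_k)$ of full row rank with

$$\|W_k^T\xi_k\|\le t_k\,|a_J^T\xi_k|. \tag{4.2}$$

Let $\lambda_k$ be $\lambda+t_k\eta$ with $t_k^2$ added to each component in $J$, and define $b_k$ by (4.1). Choose $\epsilon_k\to0$ so that the form $\nabla^2_{xx}L(x_k,\lambda_k)+\epsilon_k\mathrm{Id}$ is nondegenerate on $\ker W_k$. Apply Lemma 4.2.

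For infinitely many $k$, the point $x_k$ is now stationary with independent active gradients, strict complementarity, and a nonsingular reduced Hessian. The implicit function theorem gives a $C^1$ curve $y(t)$ of stationary points, defined near $t_k$, with $y(t_k)=x_k$ and $\tilde f(y(t))<t$. For large $k$, it coincides near $t_k$ with the solution path.

Differentiating the active constraints gives $W_k\dot y(t_k)=-a_J$. By (4.2), $\|\dot y(t_k)\|\ge1/t_k$. So the path is not Lipschitz on any interval $[0,\epsilon]$, and hence is not piecewise smooth. ∎

**Example 5.** Minimize $-y+u+z^2$ subject to $0\le y\perp1\ge0$ and two copies of the constraint $u\ge0$. The tightened system satisfies MFCQ, and DIR-SSOSC holds. By Theorem 3.2(a), every equivalent problem has a unique stationary point of Reg(t) near $0$ for small $t$.

There is an arc with $d=(1,0,0)$, $w=0$, and $\eta=0$. For this arc $|J_+|=3=n$, but $A_{J_+}[d]$ has rank $2$. Hence some equivalent problem has a path that is not Lipschitz. For $C^2$ data, then, MPEC-LICQ cannot simply be replaced by MPEC-MFCQ in Theorem 3.1. Robinson [19] found a similar loss of Lipschitz continuity in standard nonlinear programming.

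## 5. Conclusions

Near a strongly stationary point, a solution path exists under BASE-EB, DIR-SOSC, and ARC-SOSC. It contains all nearby stationary points of Reg(t) under FACE-EB or for analytic data. Under BASE-MFCQ, the two second-order conditions are exact for existence of the path, and adding ARC-RANK gives the exact condition for piecewise smoothness.

Exactness refers to the class of equivalent problems. An individual problem can behave better, as the analytic case shows. We have not treated minimizers that fail to be strongly stationary, and we have not proved a converse without BASE-MFCQ.

## Appendix A. Multiplier Bounds and Perturbations of the Data

The first lemma is a standard consequence of an error bound. For $x\in C_I$, call $\pi$ *normal for $C_I$ at $x$* if $\pi_P=0$, and if $\pi_j\ge0$ and $\pi_jc_j(x)=0$ for all $j\in N\setminus(P\cup I)$.

**Lemma A.1.** *Let $x\in C_I$, and suppose that $\operatorname{dist}(\cdot,C_I)\le\kappa R_I$ near $x$.*

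*(a) If $v=c'(x)^T\pi$ with $\pi$ normal, then $v=c'(x)^T\pi'$ for some normal $\pi'$ with $\|\pi'\|_\infty\le\kappa\|v\|$.*

*(b) Let $\phi$ be the maximum of finitely many $C^1$ functions $\phi_l$, with Lipschitz constant $\ell$ near $x$. Suppose that $x$ is a local minimizer of $\phi$ on $C_I$. Then some convex combination of the gradients $\nabla\phi_l(x)$ with $\phi_l(x)=\phi(x)$ equals $c'(x)^T\pi$, where $\pi$ is normal and $\|\pi\|_\infty\le\kappa\ell$.*

*Proof.* The directional derivative of $R_I$ is

$$R_I'(x;e)=\max\{-\pi^Tc'(x)e\mid\pi\text{ normal},\ \|\pi\|_\infty\le1\}.$$

For small $\sigma>0$, there is $p\in C_I$ with $\|p-x-\sigma e\|\le\kappa\sigma R_I'(x;e)+o(\sigma)$.

In (a), $\pi^Tc(p)\ge0=\pi^Tc(x)$ gives $v^T(p-x)\ge-o(\sigma)$. Hence $v^Te+\kappa\|v\|R_I'(x;e)\ge0$ for all $e$. In (b), $\phi(p)\ge\phi(x)$ gives $\phi'(x;e)+\kappa\ell R_I'(x;e)\ge0$ for all $e$.

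In each case the left side is the support function of a compact convex set. That set must contain $0$, which is the assertion. ∎

**Lemma A.2.** *Let $0\ne x_k\to0$ and $r_k=\|x_k\|$. Let $q_k$ be vector-valued polynomials of degree at most two with*

$$q_k(x_k)=o(r_k^2),\qquad q_k'(x_k)=o(r_k),\qquad q_k''=o(1).$$

*Let $y_k\to0$ satisfy $\|y_k-x_k\|\ge\delta r_k$ for some $\delta\in(0,1]$; the choice $y_k=0$ is allowed. Then there is a $C^2$ function $p$, supported in any prescribed neighborhood of $0$, that vanishes at $0$ together with its first two derivatives. For infinitely many $k$, it equals $q_k$ near $x_k$ and satisfies $p(y_k)=0$ and $p'(y_k)=0$.*

*Proof.* The closed balls with centers $x_k$ and radii $\delta r_k/2$ avoid $0$ and $y_k$, and they shrink to $0$. Choose a subsequence inductively so that these balls are disjoint, lie in the prescribed neighborhood, and contain none of the selected points $y_l$. Let $\chi$ be a smooth function that equals $1$ near $0$ and is supported in the ball of radius $\delta/2$. Summing over the subsequence, set

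$$p(x)=\sum_k\chi\big((x-x_k)/r_k\big)\,q_k(x).$$

For $i=0,1,2$, the derivatives of order $i$ of the $k$th term are $o(r_k^{2-i})$, and $\|x\|\ge r_k/2$ on its support. Hence $p$ is $C^2$ and vanishes to second order at $0$. The other properties hold by construction. ∎
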